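\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{fullpage}
\usepackage{amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Restricted strong convexity without polyhedrality:\\ A Hoffman-type bound for every semialgebraic norm\\ and almost every matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g$ be smooth and strongly convex. If $h$ is polyhedral, the problem of minimizing $g(Ex)+\lambda h(x)$ has the restricted strong convexity, error bound and quadratic growth properties. For the nuclear norm they can fail, and the usual remedy is to assume strict complementarity at the unknown solution. We show that such failures occur only for a null set of matrices. For every semialgebraic (more generally, definable) norm $h$ and almost every $E$, with any number of rows, we prove a Hoffman-type inequality whose constant depends only on $h$ and $E$. It gives the three properties on bounded sets, and linear convergence of the proximal gradient method from the first step, simultaneously for all $g$ and all $\lambda>0$. For a general definable convex $h$ these conclusions hold whenever $\nabla g(Ex)\neq0$ at the solution. For the nuclear norm we also treat structured measurements and give an exponentially small lower bound on the constant for Gaussian $E$. Finally, we characterize the closed convex functions $h$ that give quadratic growth on bounded sets for every matrix, loss and added linear term: along each direction of zero curvature, $h$ must be affine on a segment.
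\end{abstract}

\textbf{Keywords:} restricted strong convexity, error bound, quadratic growth, Hoffman constant, nuclear norm, o-minimal structure, linear convergence

\section{Introduction}
Restricted strong convexity (RSC), the error bound (EB) and quadratic growth (QG) each guarantee linear convergence of descent methods in the absence of strong convexity. For structured convex problems they are equivalent \cite{zhang,DL}. It remains to know which problems have them. The standard test case is
\begin{equation}\label{prob}
\Min_{x\in\RR^n}\ \varphi(x):=g(Ex)+\lambda h(x),
\end{equation}
where $g$ is a smooth strongly convex loss, $E$ is an $m\times n$ matrix, typically with $m<n$, and $h$ is a convex regularizer or the indicator function of a constraint set. For polyhedral $h$ the answer comes from Hoffman's bound \cite{hoffman,LT,BNPS}. In particular, Zhang \cite[Theorem 4]{zhang} proved RSC and QG over a polyhedron with constants that depend on the loss only through its modulus of strong convexity.

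Beyond polyhedra, the answers have been found one regularizer at a time. The error bound holds for the group lasso \cite{tseng} and for $\ell_{1,p}$ norms with $p\in[1,2]$ or $p=\infty$, and it can fail for $2<p<\infty$ \cite{ZZS}. Tseng \cite{tseng} asked about the nuclear norm. Zhou and So \cite{ZS} proved the error bound in that case under strict complementarity, and gave a counterexample without it. Later results likewise assume strict complementarity \cite{DL,CDZ,DLY} or another condition on the solution and its multiplier \cite{FNP,CHNS}. Such conditions depend on the data, and strict complementarity is necessarily lost at data where the rank of the solution changes.

In this paper we show that, for almost every $E$, no condition on the solution is needed. Let $h$ be any semialgebraic norm, or any norm definable in an o-minimal structure. We prove that for all $E$ outside a closed null set there is a constant $\theta(E)>0$ such that, for every $\mu$-strongly convex loss and every $\lambda>0$, the minimizer $\bar x$ of \eqref{prob} is unique and
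\begin{equation}\label{headline}
\varphi(x)-\varphi(\bar x)\ \geq\ \theta(E)\min\Big\{\frac{\mu}{2},\frac{\lambda}{R}\Big\}\|x-\bar x\|^2\qquad\text{whenever }\|x\|,\|\bar x\|\leq R .
\end{equation}
Neither the null set nor $\theta(E)$ depends on $g$ or $\lambda$, and $m$ is arbitrary. Thus $\theta(E)$ does for the nuclear, Schatten and $\ell_{1,p}$ norms what Hoffman's constant does for the $\ell_1$ norm. For an arbitrary definable convex $h$, including constraints, we obtain QG on bounded sets for almost every $E$ and all problems with $\nabla g(E\bar x)\neq0$. Examples show that this last condition, the definability, and the absence of a linear term in \eqref{prob} are all needed.

We also determine when ``almost every'' can be replaced by ``every''. A closed convex $h$ gives QG on bounded sets for all matrices, losses and added linear terms if and only if it is affine on a segment along each of its directions of zero curvature. For a constraint set this means local polyhedrality, so the polyhedral theory has an exact converse.

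Three kinds of earlier work are close to the main theorem. Generic semialgebraic problems have quadratic growth \cite{BDL,DIL}, but there the genericity is in the data, such as a linear term in the objective. Degenerate data are discarded, and no constant valid for all data results. Uniqueness for almost every matrix and all data is known for the lasso \cite{tib}, and for general norms it follows from the theorems of Ewald, Larman and Rogers and of Zalgaller on shadow boundaries of convex bodies \cite{ELR}, \cite[Section 2.3]{schneider}. Those theorems assert no growth rate, and \eqref{headline} is a second-order counterpart of them. Lastly, statistical analyses with random designs \cite{ANW} give good constants, but they need sufficiently many measurements and prove linear convergence only up to the statistical error. Our constants may be very small. For the nuclear norm and Gaussian $E$ we prove only that $\log(1/\theta(E))$ is at most polynomial in $n$ with high probability.

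Section 2 fixes the notation. Section 3 proves the growth theorems, first for almost every matrix and then for every matrix. Section 4 derives RSC, EB and linear convergence. Section 5 studies the nuclear norm. The lemmas, including the main measure estimate, are in the Appendix.

\section{Notation and definitions}
We write $\|x\|$ for the Euclidean norm, $d(x,\mathcal Y)$ for the distance to a set, and $\cone\mathcal Y=\{sy:s\geq0,\ y\in\mathcal Y\}$. The operator norm and the pseudoinverse of $E$ are $\|E\|$ and $E^\dagger$. A null set is a set of Lebesgue measure zero.

Throughout, $h:\RR^n\to\RR\cup\{+\infty\}$ is proper, closed and convex, and $\lambda>0$. A \emph{loss} is a convex function $g:\RR^m\to\RR$ that has an $L$-Lipschitz gradient for some $L$ and is strongly convex on every bounded convex set. The least squares and logistic losses are examples. For $v\in\partial h(\bar x)$ put
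$$D_v(x)=h(x)-h(\bar x)-\langle v,x-\bar x\rangle\geq0 .$$
This function depends only on $v$, and it vanishes exactly at the points $x$ with $v\in\partial h(x)$. If $h$ is a norm, then $D_v(x)=h(x)-\langle v,x\rangle$.

Let $\mathcal X$ and $\varphi^*$ be the solution set and optimal value of \eqref{prob}. A point $\bar x$ lies in $\mathcal X$ if and only if
\begin{equation}\label{kkt}
v:=E^Ty\in\partial h(\bar x),\qquad\text{where } y:=-\nabla g(E\bar x)/\lambda .
\end{equation}
In that case, if $g$ is $\mu$-strongly convex on the segment $[E\bar x,Ex]$, then
\begin{equation}\label{split}
\begin{split}
\varphi(x)-\varphi^*&=g(Ex)-g(E\bar x)-\langle\nabla g(E\bar x),E(x-\bar x)\rangle+\lambda D_v(x)\\
&\geq\frac\mu2\|E(x-\bar x)\|^2+\lambda D_v(x).
\end{split}
\end{equation}
If a term $\langle q,x\rangle$ is added to $\varphi$, then \eqref{split} holds with $v=E^Ty-q/\lambda$.

\subsection{The three properties}
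Fix $\gamma>0$ with $\gamma\geq L\|E\|^2$. The proximal gradient step and the proximal gradient mapping are
$$x^+=\arg\min_w\Big\{\langle E^T\nabla g(Ex),w\rangle+\frac\gamma2\|w-x\|^2+\lambda h(w)\Big\},\qquad G(x)=\gamma(x-x^+).$$

\begin{definition}
Suppose $\mathcal X\neq\emptyset$, and let $x'$ denote the projection of $x$ onto $\mathcal X$. Given positive constants $\nu,\kappa,\tau$ and a set $B$, we say that on $B$ the problem satisfies
\begin{description}
\item[(a)] $RSC(\nu)$ if $\langle G(x),x-x'\rangle\geq\nu\, d^2(x,\mathcal X)$ for all $x\in B$;
\item[(b)] $EB(\kappa)$ if $\|G(x)\|\geq\kappa\, d(x,\mathcal X)$ for all $x\in B$;
\item[(c)] $QG(\tau)$ if $\varphi(x)-\varphi^*\geq\frac\tau2 d^2(x,\mathcal X)$ for all $x\in B$.
\end{description}
A property holds \emph{on bounded sets} if it holds on each bounded $B$ with some constant.
\end{definition}

\begin{remark}
When $B$ is a sublevel set of $\varphi$, these are the extended versions in \cite{zhang}. If the minimizer is unique, all sublevel sets are bounded. Hence the results below that assert uniqueness give the extended versions at every finite level.
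\end{remark}

\subsection{A Hoffman-type constant and flat directions}
\begin{definition}\label{deftheta}
For a norm $h$ and a matrix $E$, let
$$\theta(E)=\inf\left\{\frac{\|E(x-\bar x)\|^2+\max\{\|x\|,\|\bar x\|\}\,D_v(x)}{\|x-\bar x\|^2}\ :\ x\neq\bar x,\ \ v\in\partial h(\bar x)\cap\range E^T\right\}.$$
\end{definition}
The quotient does not change when $x$ and $\bar x$ are multiplied by the same positive number. Unlike Hoffman's constant, $\theta(E)$ measures the distance to a single point, so its positivity includes uniqueness of solutions.

\begin{definition}
Let $v\in\partial h(\bar x)$. A vector $u$ is a \emph{flat direction} at $(\bar x,v)$ if there are positive $t_k\to0$ and $u_k\to u$ such that $D_v(\bar x+t_ku_k)=o(t_k^2)$.
\end{definition}

\begin{remark}
The flat directions are the zeros of the second subderivative of $h$ at $\bar x$ for $v$; this is what we mean by zero curvature. The absence of nonzero flat directions is the classical test for quadratic growth at an isolated minimizer \cite[Theorem 13.24]{RW}.
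\end{remark}

\subsection{Definable functions and witnesses}
``Definable'' refers to a fixed o-minimal structure on the real field \cite{vdD,vdDM}. The reader may read it as ``semialgebraic'', which covers the nuclear norm and all semidefinite representable functions and sets. Larger structures contain the $\ell_p$ and Schatten norms for all real $p\geq1$. The facts we use are listed in Lemma \ref{omin}.

We work with the Moreau envelope of $h$ and its linearization error,
$$e(z)=\min_x\Big\{h(x)+\frac12\|x-z\|^2\Big\},\qquad \beta(z,w)=e(z+w)-e(z)-\langle\nabla e(z),w\rangle .$$
Both are definable when $h$ is. The next notion records a near failure of quadratic growth for a member of a family of matrices.

\begin{definition}\label{defwit}
Let $E(a)=E_0+\sum_{j=1}^Na_jE_j$, $a\in\RR^N$, be an affine family of $m\times n$ matrices, and let $0<t\leq1\leq R$. A \emph{$(t,R)$-witness} for $a$ is a tuple $(z,y,u,r)\in\RR^n\times\RR^m\times\RR^n\times\RR$ such that
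\begin{subequations}
\begin{align}
&\|z\|\leq R,\qquad\|y\|\leq R,\qquad\|u\|=1,\qquad0<r\leq R,\label{w1}\\
&\nabla e(z)=E(a)^Ty,\qquad\beta(z,ru)\leq tr^2,\qquad\|E(a)u\|^2\leq t,\label{w2}\\
&\max_{1\leq j\leq N}|\langle y,E_ju\rangle|\geq1/R.\label{w3}
\end{align}
\end{subequations}
We call $a$ \emph{exceptional} if, for some $R$, it has a $(t,R)$-witness for every $t\in(0,1]$.
\end{definition}
A witness remains one when $t$ or $R$ is increased. Witnesses arise in the following way. Suppose that
\begin{equation}\label{viol}
v=E(a)^Ty\in\partial h(\bar x)\qquad\text{and}\qquad\|E(a)(x-\bar x)\|^2+D_v(x)<t\|x-\bar x\|^2 .
\end{equation}
Then, by Lemma \ref{moreau}, condition \eqref{w2} holds for
\begin{equation}\label{make}
z=\bar x+v,\qquad r=\|x-\bar x\|,\qquad u=(x-\bar x)/r .
\end{equation}
The \emph{full family} consists of all $m\times n$ matrices, with the entries as parameters. For this family and $\|u\|=1$,
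\begin{equation}\label{full}
\max_j|\langle y,E_ju\rangle|=\|y\|_\infty\|u\|_\infty\geq\|y\|/\sqrt{mn}.
\end{equation}

\section{Growth analysis}

\subsection{Growth for almost every matrix}
The proofs rest on Lemma \ref{key}, which says that the parameters with a $(t,R)$-witness have probability $O(\sqrt t)$. Informally, the reason is as follows. Growth can fail only along a flat direction $u\in\ker E$. When a point moves along the graph of $\partial h$, the velocity $\dot v$ of its subgradient is orthogonal to the flat directions. So if the failure persisted while $E$ moved, we would have
$$0=\langle\dot v,u\rangle=\langle y,\dot Eu\rangle+\langle\dot y,Eu\rangle=\langle y,\dot Eu\rangle,$$
which cannot hold for all $\dot E$ when $y\neq0$. The motion $\dot y$ of the data drops out. This is why one null set serves for all data.

\begin{theorem}\label{general}
Let $h$ be definable and let $m\geq1$. For all $E$ outside a closed null subset of $\RR^{m\times n}$, the following hold.
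\begin{description}
\item[(a)] For every $R\geq1$ there is $t>0$ such that
$$\|E(x-\bar x)\|^2+D_v(x)\geq t\|x-\bar x\|^2$$
whenever $\|x\|,\|\bar x\|\leq R$ and $v=E^Ty\in\partial h(\bar x)$ with $1/R\leq\|y\|\leq R$.
\item[(b)] For every loss $g$ and every $\lambda>0$, if \eqref{prob} has a minimizer $\bar x$ with $\nabla g(E\bar x)\neq0$, then $\mathcal X=\{\bar x\}$ and QG holds on bounded sets.
\item[(c)] If in (b) $h$ is the indicator function of a set $Q$ and $g$ is strongly convex on $\RR^m$, then QG holds on all of $Q$, bounded or not.
\end{description}
\end{theorem}
\begin{proof}
We remove the closure of the set of exceptional matrices of the full family. It is null by Lemma \ref{key}.

(a) Suppose the claim fails for some $R$. Then for every $t\in(0,1]$ there are $x,\bar x,y$ within the stated bounds that satisfy \eqref{viol}. The tuple given by \eqref{make} has $\|z\|\leq(1+\|E\|)R$ and $r\leq2R$. By \eqref{full}, it is a $(t,R')$-witness with $R'=(2+\|E\|)\sqrt{mn}\,R$. So $E$ is exceptional, a contradiction.

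(b) The vector $y$ in \eqref{kkt} is nonzero. Take any $R\geq1$ with $\|\bar x\|\leq R$ and $1/R\leq\|y\|\leq R$, and let $g$ be $\mu$-strongly convex on $\{Ex:\|x\|\leq R\}$. Then \eqref{split} and (a) give
$$\varphi(x)-\varphi^*\geq t\min\{\mu/2,\lambda\}\|x-\bar x\|^2\qquad\text{for }\|x\|\leq R .$$
Since $R$ can be arbitrarily large, (b) follows.

(c) By (b), only points $x\in Q$ with $\|x-\bar x\|\geq1$ need attention. For such a point, $(x-\bar x)/\|x-\bar x\|$ lies in the compact set $\{u:\|u\|=1,\ \bar x+u\in Q\}$. This set misses $\ker E$, because $\bar x$ is the only minimizer. Hence $\|E(x-\bar x)\|\geq c\|x-\bar x\|$ with $c>0$ independent of $x$, and \eqref{split} finishes the proof.
\end{proof}

Part (c) extends the global growth in \cite[Theorem 4]{zhang} to definable convex sets, for almost every $E$ and $\nabla g(E\bar x)\neq0$, with a constant that depends on the loss. For norms the condition on $\nabla g$ disappears and one constant serves all problems.

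\begin{theorem}\label{norm}
Let $h$ be a definable norm and let $m\geq1$.
\begin{description}
\item[(a)] We have $\theta(E)>0$ for all $E$ outside a closed null subset of $\RR^{m\times n}$.
\item[(b)] Suppose $\theta(E)>0$. For every loss $g$ and every $\lambda>0$, problem \eqref{prob} has at most one minimizer $\bar x$. If $\|\bar x\|\leq R$, $R>0$, and $g$ is $\mu$-strongly convex on $\{Ex:\|x\|\leq R\}$, then $QG(\tau)$ holds on $\{x:\|x\|\leq R\}$ with
$$\tau=\theta(E)\min\{\mu,\,2\lambda/R\}.$$
\item[(c)] There is a constant $C$, depending only on $h$ and $m$, with the following property. Let the entries of $E$ be independent with densities at most $\rho$, and let $K\geq1$ satisfy $\|x\|/K\leq h(x)\leq K\|x\|$ for all $x$. Then
$$\PP\big(\theta(E)<t,\ \|E\|\leq K,\ \|E^\dagger\|\leq K\big)\leq C\rho K^4\sqrt t\qquad\text{for }0<t\leq\frac1{2K}.$$
\end{description}
\end{theorem}
\begin{proof}
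Let $K$ and $t$ be as in (c), and let $E$ satisfy the three conditions inside the probability. We claim that $E$ has a $(t,R)$-witness in the full family, with $R=2K^2\sqrt{mn}$.

By homogeneity, there are $x\neq\bar x$ with $\max\{\|x\|,\|\bar x\|\}=1$ and $v\in\partial h(\bar x)\cap\range E^T$ such that \eqref{viol} holds with $y=(E^\dagger)^Tv$. Since $\langle v,\cdot\rangle\leq h$, we have $\|v\|\leq K$. We also have $\|v\|\geq1/(2K)$. Indeed, if $\bar x\neq0$, then $\langle v,\bar x\rangle=h(\bar x)\geq\|\bar x\|/K$. If $\bar x=0$, then $\|x\|=1$ and $\langle v,x\rangle=h(x)-D_v(x)>1/K-t$. It follows that $1/(2K^2)\leq\|y\|\leq K^2$. The tuple \eqref{make} has $\|z\|\leq2K$ and $r\leq2$, and \eqref{full} gives \eqref{w3}. This proves the claim.

Lemma \ref{key} now gives (c) with
\begin{equation}\label{constC}
C=32\,M\,m^2n^2(m+n),
\end{equation}
where $M$ is the integer of that lemma. If $\theta(E)=0$, then the claim applies with one sufficiently large $K$ and all small $t$. So $E$ is exceptional, and (a) follows from Lemma \ref{key}.

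For (b), let $\bar x$ be a minimizer and $\|x\|,\|\bar x\|\leq R$. By \eqref{split} and Definition \ref{deftheta},
$$\varphi(x)-\varphi^*\geq\min\Big\{\frac\mu2,\frac\lambda R\Big\}\Big(\|E(x-\bar x)\|^2+R\,D_v(x)\Big)\geq\frac\tau2\|x-\bar x\|^2 .$$
This holds for every large $R$, so $\bar x$ is the only minimizer.
\end{proof}

\begin{remark}
Fewer than $mn$ free parameters suffice. For Theorems \ref{general} and \ref{norm}(a), inequality \eqref{full} is needed only with some positive constant in place of $1/\sqrt{mn}$. This holds for $E=E_0+T$, where $E_0$ is any fixed matrix and $T$ ranges over the Toeplitz matrices. The numbers $\langle y,E_ju\rangle$ are then the coefficients of $(\sum_iy_is^i)(\sum_ku_ks^{-k})$, which do not all vanish when $y,u\neq0$. So those statements hold for almost every $T$.
\end{remark}

\begin{remark}
The condition $\nabla g(E\bar x)\neq0$ in Theorem \ref{general} cannot be dropped. Let $Q$ be the unit ball and let $E\neq0$ be any noninjective matrix. Choose unit vectors $\bar x\in\range E^T$ and $u\in\ker E$. Then $\bar x$ is the only minimizer of $\frac12\|Ex-E\bar x\|^2$ over $Q$, and the value at $\sqrt{1-s^2}\,\bar x+su$ is $O(s^4)$.
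\end{remark}

\begin{remark}
Nor can definability be dropped from Theorem \ref{general}. Take dense open sets $O_1\supseteq O_2\supseteq\cdots$ in $\RR$, with $O_k$ of measure at most $2^{-k}$. Define $\psi$ by integrating $\psi''=\sum_{k\geq1}2^{-k}\mathbf 1_{\RR\setminus O_k}$ twice. Then $\psi'$ is an increasing homeomorphism of $\RR$, and $\psi''\leq2^{-k}$ on $O_k$. Let $h(x)=\sum_i\psi(x_i)$, and let $E$ be any noninjective matrix without a zero column.

The maps $y\mapsto\bar x_i:=(\psi')^{-1}((E^Ty)_i)$ are continuous and open. By Baire's theorem there is $y\neq0$ such that every $\bar x_i$ lies in every $O_k$. With $b=E\bar x+y$, the point $\bar x$ is the unique minimizer of $\varphi(x)=\frac12\|Ex-b\|^2+h(x)$, and $\nabla g(E\bar x)=-y\neq0$. Yet $\varphi(\bar x+su)-\varphi^*=o(s^2)$ for all $u\in\ker E$.
\end{remark}

\subsection{Growth for every matrix}
We now identify the regularizers for which no matrix has to be excluded. Definability is not assumed here, and minimizers need not be unique.

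\begin{theorem}\label{every}
For a proper closed convex function $h$, the following are equivalent.
\begin{description}
\item[(a)] For every matrix $E$, loss $g$, vector $q$ and $\lambda>0$, the function $g(Ex)+\langle q,x\rangle+\lambda h(x)$ satisfies QG on bounded sets whenever it has a minimizer.
\item[(b)] The same holds for the functions $\frac12\|Ex-b\|^2+\langle q,x\rangle+h(x)$ in which $E$ is an orthogonal projector with a one-dimensional kernel.
\item[(c)] If $v\in\partial h(\bar x)$ and $u$ is a flat direction at $(\bar x,v)$, then $D_v(\bar x+tu)=0$ for some $t>0$.
\end{description}
If $h$ is a norm or the indicator function of a set $Q$, the equivalence remains true with $q=0$ in (a) and (b). In the latter case the conditions hold if and only if $Q$ meets every cube in a polytope or in the empty set.
\end{theorem}
\begin{proof}
Clearly (a) implies (b). Note also that, by convexity, the equality in (c) persists for all smaller $t>0$.

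(b)$\Rightarrow$(c). Let $u$ be a flat direction at $(\bar x,v)$, with sequences $t_k,u_k$. We may assume $\|u\|=1$. Take $E=I-uu^T$, $b=E\bar x$ and $q=-v$. The objective $\varphi$ then satisfies
\begin{equation}\label{test}
\varphi(x)-\varphi^*=\tfrac12\|E(x-\bar x)\|^2+D_v(x),
\end{equation}
which is $o(t_k^2)$ at $x_k=\bar x+t_ku_k$. If $D_v(\bar x+tu)>0$ for all $t>0$, then $\mathcal X\subseteq\{\bar x-tu:t\geq0\}$. Hence $d(x_k,\mathcal X)\geq t_k\langle u_k,u\rangle=t_k(1+o(1))$, contradicting (b).

(c)$\Rightarrow$(a). Let $\bar x$ be a minimizer, let $v$ be as in \eqref{split}, and put $F=\{x:D_v(x)=0\}$. Every tangent direction to $F$ at a point $p\in F$ is flat at $(p,v)$. So (c) shows that $\cone(F-p)$ is closed for every $p\in F$. Let $\Pi$ be any cube containing $\bar x$. By Lemma \ref{klee}, $F_0=F\cap\Pi$ is a polytope. We claim that for some $c>0$,
\begin{equation}\label{firm}
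D_v(x)\geq c\,d^2(x,F_0)\qquad\text{for all }x\in\Pi .
\end{equation}

Otherwise there are $x_k\in\Pi$ with $D_v(x_k)<t_k^2/k$, where $t_k=d(x_k,F_0)>0$. Since $D_v$ is lower semicontinuous, all cluster points of $(x_k)$ lie in $F_0$, so $t_k\to0$. Write $x_k=p_k+t_ku_k$, where $p_k$ is the projection onto $F_0$. After passing to a subsequence, $u_k\to u$ and all $p_k$ lie in the relative interior of one face $F_1$ of $F_0$. Fix a point $p$ of that relative interior. The normal cone of $F_0$ is the same at $p$ and at every $p_k$, so $u$ is a unit normal to $F_0$ at $p$.

Choose $s\in(0,1)$ so small that $p_k'=p+\frac s{1-s}(p-p_k)$ lies in $F_1$ for all $k$. Then
$$p+st_ku_k=sx_k+(1-s)p_k'\in\Pi,\qquad D_v(p+st_ku_k)\leq sD_v(x_k)=o(t_k^2).$$
Thus $u$ is flat at $(p,v)$ and tangent to $\Pi$ at $p$. By (c), and because $\Pi$ is polyhedral, $p+tu\in F_0$ for small $t>0$. This is impossible for a unit normal, and \eqref{firm} follows.

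The identity in \eqref{split} shows that $\mathcal X\supseteq F_0\cap\{x:Ex=E\bar x\}$. By Lemma \ref{hoff},
$$d(x,\mathcal X)\leq H\big(d(x,F_0)+\|E(x-\bar x)\|\big)$$
for some $H$. Together with \eqref{split} and \eqref{firm}, this gives QG on $\Pi$.

Next let $h$ be a norm, and assume (b) with $q=0$. Let $u$ be flat at $(\bar x,v)$. The function $D_v$ is continuous and positively homogeneous. If $\bar x=0$, then $D_v(u)=\lim D_v(u_k)=0$, as required. If $\bar x\neq0$, put $\alpha=\langle v,u\rangle/h(\bar x)$ and $\tilde u=u-\alpha\bar x$, so that $\langle v,\tilde u\rangle=0$. For every $w$ and small $t>0$,
$$D_v\big(\bar x+t(w-\alpha\bar x)\big)=(1-\alpha t)\,D_v\Big(\bar x+\frac t{1-\alpha t}\,w\Big).$$
Hence $\tilde u$ is flat, and it suffices to prove (c) for $\tilde u$, which we may assume nonzero. Let $E$ be the projector onto $\tilde u^\perp$ and take $b=E\bar x+v$, $q=0$. Since $Ev=v$, identity \eqref{test} holds again, and the argument above applies.

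Finally let $h$ be the indicator function of $Q$. For $v=0$ the proof of (b)$\Rightarrow$(c) uses $q=0$, and it shows that $\cone(Q-\bar x)$ is closed for all $\bar x\in Q$. By Lemma \ref{klee}, each nonempty intersection of $Q$ with a cube is a polytope. Conversely, suppose $Q$ has this property and $u$ is flat at $(\bar x,v)$. Then $u$ is tangent to $Q$, hence a feasible direction, and $\langle v,u\rangle=0$. So (c) holds.
\end{proof}

\begin{remark}
Zhou and So \cite{ZS} and Drusvyatskiy and Lewis \cite{DL} deduce the error bound from two hypotheses: a growth or subregularity estimate of the type \eqref{firm}, and linear regularity of $F$ with an affine set. The last step of (c)$\Rightarrow$(a) is their argument. Theorem \ref{every} adds that a single pointwise test, involving no constants, supplies both hypotheses and is also necessary.

The test is easy to apply. The $\ell_p$ norm with $2<p<\infty$ fails it at $\bar x=(1,0)$ in the direction $u=(0,1)$. On the other hand, $h+\epsilon\|\cdot\|$ passes it for every norm $h$ and every $\epsilon>0$, because its flat directions at $\bar x\neq0$ are multiples of $\bar x$.
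\end{remark}

\section{Convergence analysis}
We turn to RSC, EB and the proximal gradient method $x_{k+1}=x_k^+$. The passage from QG to contraction is the one used in \cite[Theorem 3]{zhang}. Theorems \ref{general} and \ref{norm} supply its hypothesis on a ball that contains all the iterates.

\begin{theorem}\label{conv}
Let $\bar x$ minimize \eqref{prob}. Assume either that $h$ is a norm and $\theta=\theta(E)>0$, or that $h$ and $E$ are as in Theorem \ref{general} and $\nabla g(E\bar x)\neq0$. Given $x_0$, let $\tau>0$ be the QG constant that Theorem \ref{norm} or \ref{general} provides on $B=\{x:\|x-\bar x\|\leq\|x_0-\bar x\|\}$. Then $RSC(\nu)$ and $EB(\nu)$ hold on $B$ with $\nu=\frac{\gamma\tau}{2(\gamma+\tau)}$, and
$$\|x_{k+1}-\bar x\|^2\leq\frac\gamma{\gamma+\tau}\|x_k-\bar x\|^2\qquad\text{for all }k\geq0 .$$
In the first case, suppose further that $g=\frac12\|\cdot-b\|^2$, and denote the minimizer by $\bar x(b)$. For $x_0=0$ and $b\neq0$ one may take $\tau=\theta\min\{1,\lambda\sqrt\theta/\|b\|\}$. Moreover, for all $b$ and $b'$,
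\begin{equation}\label{lip}
\|\bar x(b)-\bar x(b')\|^2\leq\frac1\theta\max\Big\{1,\frac{\|b\|}{\lambda\sqrt\theta},\frac{\|b'\|}{\lambda\sqrt\theta}\Big\}\|b-b'\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
Let $x\in B$. By Lemma \ref{beck},
$$0\leq\varphi(x^+)-\varphi^*\leq\frac\gamma2\big(\|x-\bar x\|^2-\|x^+-\bar x\|^2\big).$$
So $x^+\in B$, and QG at $x^+$ gives $(\gamma+\tau)\|x^+-\bar x\|^2\leq\gamma\|x-\bar x\|^2$. This proves the rate. It also gives
$$\langle G(x),x-\bar x\rangle=\gamma\|x-\bar x\|^2-\gamma\langle x^+-\bar x,x-\bar x\rangle\geq\gamma\Big(1-\sqrt{\tfrac\gamma{\gamma+\tau}}\Big)\|x-\bar x\|^2\geq\nu\|x-\bar x\|^2 .$$
This is RSC, and EB follows by the Cauchy--Schwarz inequality.

For least squares, \eqref{kkt} gives $\langle b-E\bar x,E\bar x\rangle=\lambda h(\bar x)\geq0$, so $\|E\bar x\|\leq\|b\|$. Taking $x=0$ in Definition \ref{deftheta} yields $\theta\|\bar x\|^2\leq\|E\bar x\|^2$. Hence $\|\bar x\|\leq\|b\|/\sqrt\theta$. The value of $\tau$ now follows from Theorem \ref{norm}(b) with $\mu=1$ and $R=2\|b\|/\sqrt\theta$.

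For \eqref{lip}, let $v,v'$ be the subgradients \eqref{kkt} for $b,b'$, and put $w=\bar x(b')-\bar x(b)$. Then
$$D_v(\bar x(b'))\leq D_v(\bar x(b'))+D_{v'}(\bar x(b))=\langle v'-v,w\rangle,\qquad\|Ew\|^2+\lambda\langle v'-v,w\rangle=\langle b'-b,Ew\rangle .$$
These relations imply $\|Ew\|\leq\|b'-b\|$, and then $\|Ew\|^2+\lambda D_v(\bar x(b'))\leq\|b'-b\|^2$. Definition \ref{deftheta} and the bound on the norms of the minimizers give \eqref{lip}.
\end{proof}

\section{A case study: nuclear norm regularization}
Identify $\RR^n$ with $\RR^{n_1\times n_2}$, so that $\|X\|$ is the Frobenius norm, and let $h(X)=\|X\|_*$ be the sum of the singular values. The measurement maps used with this norm are often structured, and then they lie in a null subset of $\RR^{m\times n}$. We show that one generic matrix factor is enough. We also bound the constant for Gaussian measurements.

\begin{theorem}\label{nuclear}
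Let $h$ be the nuclear norm and let $n=n_1n_2\geq2$.
\begin{description}
\item[(a)] Let $\mathcal A:\RR^{\ell\times n_2}\to\RR^m$ be any linear map. For all $A$ outside a closed null subset of $\RR^{\ell\times n_1}$, the map $E(X)=\mathcal A(AX)$ has $\theta(E)>0$.
\item[(b)] There is an absolute constant $c$ such that the following holds. If $m\leq n$, the entries of $E$ are independent standard Gaussians, and $0<\delta<1$, then $\theta(E)\geq\delta^{10}\,2^{-n^c}$ with probability at least $1-\delta$.
\end{description}
\end{theorem}
\begin{proof}
(a) Let $X=P\Sigma S^T$ be a compact singular value decomposition. Every $V\in\partial h(X)$ has the form $PS^T+W$ with $P^TW=0$ and $WS=0$ \cite{watson}. Therefore
\begin{equation}\label{ident}
X(I-V^TV)=0\qquad\text{whenever }V\in\partial h(X).
\end{equation}

The maps $E$ form a linear family whose parameters are the entries of $A$. By Lemma \ref{key}, it suffices to show that $\theta(E)>0$ when $A$ is not exceptional. Suppose that $\theta(E)=0$. Then there are $X_k,\bar X_k$ in the unit ball and $V_k=E^Ty_k\in\partial h(\bar X_k)$ satisfying \eqref{viol} with $t=t_k\to0$, where we take $y_k=(E^\dagger)^TV_k$. Define $Z_k,r_k,U_k$ by \eqref{make}. All these sequences are bounded, so we may assume that $(V_k,y_k,U_k)\to(V,y,U)$. Here $\|U\|=1$ and $V=E^Ty$.

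The tuples $(Z_k,y_k,U_k,r_k)$ satisfy \eqref{w1} for a fixed $R$, and \eqref{w2} with $t=t_k$. If $\langle y,\mathcal A(A'U)\rangle\neq0$ for some $A'\in\RR^{\ell\times n_1}$, then for large $k$ they also satisfy \eqref{w3} with a fixed larger $R$, and $A$ is exceptional. So this inner product vanishes for all $A'$. Taking $A'=AT$ gives $\langle V,TU\rangle=0$ for every $T\in\RR^{n_1\times n_1}$. That is,
\begin{equation}\label{orth}
UV^T=0 .
\end{equation}

Now put $V_k'=\nabla e(Z_k+r_kU_k)$ and $X_k'=Z_k+r_kU_k-V_k'$. By Lemma \ref{moreau}, $V_k'\in\partial h(X_k')$ and $\|V_k'-V_k\|\leq\sqrt{2t_k}\,r_k$. In particular, $X_k'-\bar X_k=r_kU_k+o(r_k)$. Applying \eqref{ident} to $(\bar X_k,V_k)$ and to $(X_k',V_k')$, we find
$$(X_k'-\bar X_k)\big(I-(V_k')^TV_k'\big)=\bar X_k\big((V_k')^TV_k'-V_k^TV_k\big)=o(r_k).$$
Dividing by $r_k$ and passing to the limit gives $U=UV^TV$. By \eqref{orth}, $U=0$, a contradiction.

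(b) Put $K=4n^2/\delta$, so that $\|X\|\leq h(X)\leq K\|X\|$. Markov's inequality for the sum of the squared entries gives $\PP(\|E\|>K)\leq n^2/K^2\leq\delta/4$. Let $d_i$ be the distance from the $i$th of the first $m$ columns of $E$ to the span of the other $m-1$. Almost surely $\|E^\dagger\|^2\leq\sum_{i=1}^md_i^{-2}$, and each $d_i$ is distributed as the absolute value of a standard Gaussian. Hence $\PP(\|E^\dagger\|>K)\leq m^{3/2}/K\leq\delta/4$.

Apply Theorem \ref{norm}(c) with $\rho=1$, with $C$ from \eqref{constC}, and with $t=\delta^2/(4C^2K^8)$. We obtain $\theta(E)\geq t$ with probability at least $1-\delta$. By Lemma \ref{count}, $C\leq2^{n^{O(1)}}$, which gives the claim.
\end{proof}

\begin{remark}
Part (a) covers the rank-one measurements $E(X)_i=a_i^TXb_i$ with arbitrary fixed $b_i$ and almost every $(a_1,\dots,a_m)$; take the $a_i^T$ as the rows of $A$. It also covers the observation of an arbitrary set of entries of $AX$, for almost every feature matrix $A$. It makes no claim about the particular choice $A=I$, which is plain matrix completion.
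\end{remark}

\begin{remark}
Theorems \ref{norm} and \ref{conv} include data at which strict complementarity fails. In least squares, that condition says that the rank of $\bar X(b)$ equals the number of unit singular values of $V(b)=E^T(b-E\bar X(b))/\lambda$. Suppose $E\neq0$ and $\theta(E)>0$. By \eqref{lip}, both matrices depend continuously on $b$. So the rank is lower semicontinuous and the number of unit singular values is upper semicontinuous. The former never exceeds the latter, and hence the rank is locally constant wherever they agree. Strict complementarity therefore fails somewhere on every path of data along which the rank changes, for example between $b=0$ and any $b$ with $\bar X(b)\neq0$. The rate in Theorem \ref{conv} stays bounded away from $1$ near these points.
\end{remark}

\begin{remark}
In \cite{zhang} the linear term is omitted in order to avoid a compactness assumption. Here its omission is essential. Let $n_1=n_2\geq2$ and $m=n-1$. For almost every $E$, the kernel is spanned by a nonsingular matrix $U$, with singular value decomposition $P\Sigma S^T$. Put $V=P\,\mathrm{diag}(1,-1,1,\dots,1)\,S^T$. Then $V$ is orthogonal and $J=V^TU$ is symmetric, nonsingular and indefinite. Choose a unit vector $p$ with $p^TJp=0$, and let $\bar X=V(I-pp^T)$.

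We have $D_V(X)=0$ exactly when $V^TX$ is symmetric positive semidefinite. The matrix $I-pp^T+tJ$ is not positive semidefinite for any $t\neq0$, because $p^TJp=0$ and $Jp\neq0$. For small $t$ it becomes so after adding $ct^2pp^T$, where $c=2\|Jp\|^2$. Consequently $\bar X$ is the only minimizer of
$$\tfrac12\|EX-E\bar X\|^2-\langle V,X\rangle+\|X\|_*,$$
and the value at $\bar X+tU+ct^2Vpp^T$ is $O(t^4)$. So with a linear term, QG fails for almost every such $E$ and suitable data.
\end{remark}

\section{Appendix}

\begin{lemma}[\cite{vdD,vdDM}]\label{omin}
In an o-minimal structure on the real field the following hold.
\begin{description}
\item[(a)] A set described by a first-order formula in definable sets and functions is definable.
\item[(b)] Definable sets are Borel, and the closure of a definable null set is null.
\item[(c)] If $S\subseteq\RR$ and $f:S\to\RR$ are definable, then all but finitely many points of $S$ have a neighborhood, contained in $S$, on which $f$ is $C^1$ and either constant or strictly monotone.
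\item[(d)] In a definable family of finite sets, the cardinalities are bounded.
\end{description}
\end{lemma}

\begin{lemma}\label{moreau}
The envelope $e$ is convex and has a $1$-Lipschitz gradient, and $\nabla e(z)=v$ if and only if $v\in\partial h(z-v)$. For all $z$ and $w$, and all $v\in\partial h(\bar x)$,
$$\|\nabla e(z+w)-\nabla e(z)\|^2\leq2\beta(z,w),\qquad\beta(\bar x+v,w)\leq D_v(\bar x+w).$$
\end{lemma}
\begin{proof}
The first sentence is standard \cite{RW}. The first inequality holds for every convex function with a $1$-Lipschitz gradient \cite[Theorem 2.1.5]{nesterov}. The second follows from $\nabla e(\bar x+v)=v$, from $e(\bar x+v)=h(\bar x)+\frac12\|v\|^2$, and from $e(\bar x+v+w)\leq h(\bar x+w)+\frac12\|v\|^2$.
\end{proof}

The next lemma is the main estimate. The device of integrating a small derivative along a definable curve of bounded length comes from quantitative Sard theory \cite{YC}. What makes it applicable here is identity \eqref{main}.

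\begin{lemma}\label{key}
Let $h$ be definable and let $E(a)$ be a family as in Definition \ref{defwit}. There is an integer $M\geq1$, depending only on $h$ and the family, with the following property. If $a_1,\dots,a_N$ are independent with densities at most $\rho$, then for all $0<t\leq1\leq R$,
$$\PP\big(a\text{ has a $(t,R)$-witness}\big)\leq8\rho MN(m+n)R^2\sqrt t .$$
Moreover, the closure of the set of exceptional parameters is null.
\end{lemma}
\begin{proof}
Fix an index $j$, a number $\eta>0$, and all coordinates of $a$ except $s=a_j$. Let $W(s)$ be the set of $(t,R)$-witnesses for $a$ that satisfy $r\geq\eta$ and $|\langle y,E_ju\rangle|\geq1/R$. These conditions are closed in $(s,z,y,u,r)$ and confine the witness to a fixed compact set. Hence each $W(s)$ is compact, and $S=\{s:W(s)\neq\emptyset\}$ is closed. For $s\in S$, let $(z(s),y(s),u(s),r(s))$ be the lexicographically smallest element of $W(s)$, and put
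$$\xi(s)=\beta\big(z(s),r(s)u(s)\big)/r(s)^2\in[0,t].$$

Call $s\in S$ \emph{regular} if it has a neighborhood contained in $S$ on which $r$, $\xi$ and every coordinate of $z,y,u$ are each $C^1$ and either constant or strictly monotone. By Lemma \ref{omin}(a) and (c), the irregular points of $S$ form a finite set that depends definably on $t$, $R$, $\eta$ and the other coordinates of $a$. By Lemma \ref{omin}(d), their number is less than some $M$ that is independent of these parameters and of $j$. Since $S$ is closed, the regular points form at most $M$ open intervals. On each of them all the listed functions are $C^1$ and monotone.

Let $I$ be one of these intervals, and let a dot denote the derivative in $s$. Write
$$E=E(a),\qquad w=ru,\qquad v=\nabla e(z)=E^Ty,\qquad v_1=\nabla e(z+w).$$
The representation $v=E^Ty$ shows that $v$ is $C^1$ on $I$, with $\dot v=E_j^Ty+E^T\dot y$. Differentiating $r^2\xi=e(z+w)-e(z)-\langle v,w\rangle$ gives
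$$2r\dot r\xi+r^2\dot\xi=\langle v_1-v,\dot z+\dot w\rangle-\langle\dot v,w\rangle .$$
After substituting $\dot v$ and dividing by $r$, we obtain
\begin{equation}\label{main}
\langle y,E_ju\rangle=-\langle\dot y,Eu\rangle+\Big\langle\frac{v_1-v}r,\dot z+\dot w\Big\rangle-r\dot\xi-2\xi\dot r .
\end{equation}
By \eqref{w2} and Lemma \ref{moreau}, $\|Eu\|\leq\sqrt t$ and $\|v_1-v\|\leq\sqrt{2t}\,r$. Therefore, on $I$,
$$\frac1R\leq\sqrt t\,\|\dot y\|+\sqrt{2t}\,\big(\|\dot z\|+|\dot r|+R\|\dot u\|\big)+R|\dot\xi|+2t|\dot r| .$$
The variation of a monotone function is at most the length of its range. Summing over coordinates, we get
$$\int_I\|\dot y\|\leq2Rm,\quad\int_I\|\dot z\|\leq2Rn,\quad\int_I\|\dot u\|\leq2n,\quad\int_I|\dot r|\leq R,\quad\int_I|\dot\xi|\leq t .$$
Since $t\leq\sqrt t$, the length of $I$ is at most
$$R^2\sqrt t\,\big(2m+\sqrt2(4n+1)+3\big)\leq8(m+n)R^2\sqrt t .$$

Thus, conditionally on the other coordinates, $a_j\in S$ with probability at most $8\rho M(m+n)R^2\sqrt t$. We integrate over the other coordinates, let $\eta\downarrow0$, and sum over $j$. This gives the probability bound.

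Finally take $a$ standard Gaussian. For each integer $R\geq1$, letting $t\downarrow0$ shows that the parameters with a $(t,R)$-witness for all $t$ form a null set. The exceptional set is the union of these sets, so it is null. It is definable by Lemma \ref{omin}(a), and hence its closure is null by Lemma \ref{omin}(b).
\end{proof}

\begin{lemma}\label{count}
For the nuclear norm and the full family with $m\leq n$ and $n\geq2$, Lemma \ref{key} holds with $M\leq2^{n^{O(1)}}$.
\end{lemma}
\begin{proof}
We use quantifier elimination in the following form \cite[Theorem 14.16]{BPR}. Consider a formula over the reals with one free variable, a bounded number of quantifier blocks, $O(n)$ variables, and $O(n)$ polynomials of bounded degree. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $2^{n^{O(1)}}$, whatever the coefficients are. If the set it defines is finite, then each of its points is a root of one of the nonzero polynomials. So the set has at most $2^{n^{O(1)}}$ points.

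For the nuclear norm,
$$e(Z)=\max\Big\{\langle V,Z\rangle-\tfrac12\|V\|^2\ :\ \|Vp\|^2\leq\|p\|^2\text{ for all }p\in\RR^{n_2}\Big\},$$
and $\nabla e(Z)$ is the maximizer. So the graphs of $e$ and $\nabla e$ are described by formulas with a bounded number of blocks, $O(n)$ variables and $O(n)$ polynomials of bounded degree. In the proof of Lemma \ref{key}, membership in $W(s)$ uses these graphs a bounded number of times. Lexicographic minimality adds one universal block. For each of the $2n+m+2$ scalar functions selected there, regularity at $s$ is expressed by using its graph a bounded number of times. Each function therefore contributes at most $2^{n^{O(1)}}$ irregular points, and the bound on $M$ follows.
\end{proof}

The following characterization goes back to Klee \cite{klee}. We include a proof for completeness.

\begin{lemma}\label{klee}
Let $F$ be a closed convex set such that $\cone(F-x)$ is closed for every $x\in F$. Then every nonempty intersection of $F$ with a polytope is a polytope.
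\end{lemma}
\begin{proof}
Polyhedra satisfy the hypothesis. It also passes to intersections, because $\cone(F\cap F'-x)=\cone(F-x)\cap\cone(F'-x)$ for $x\in F\cap F'$. So it suffices to show that a compact $F$ satisfying the hypothesis is a polytope. We use induction on $\dim F$; dimension zero is trivial.

Fix $x\in F$ and let $T=\cone(F-x)$. Given $u\in T$, choose $\epsilon>0$ with $x+2\epsilon u\in F$. Then
$$\cone(T-u)=T+\RR u=\cone\big(F-(x+\epsilon u)\big),$$
so $T$ satisfies the hypothesis. Write $T=T_0+\Lambda$, where $\Lambda$ is the lineality space and $T_0=T\cap\Lambda^\perp$ is pointed. If $T_0\neq\{0\}$, it is generated by a compact hyperplane section. This section satisfies the hypothesis and has dimension less than $\dim F$, so it is a polytope.

Hence $T$ is generated by finitely many vectors $u_i$, which we scale so that $x+u_i\in F$. By Carath\'eodory's theorem, every sufficiently short vector of $T$ lies in the convex hull of $0$ and the $u_i$. So $F$ coincides with $x+T$ near $x$, and no point near $x$ other than $x$ is extreme. By compactness, $F$ has finitely many extreme points.
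\end{proof}

\begin{lemma}[Hoffman's bound, \cite{hoffman}]\label{hoff}
Let $F_0$ be a polyhedron, $\bar x\in F_0$, and $E$ a matrix. There is $H>0$ such that for all $x$,
$$d\big(x,F_0\cap\{w:Ew=E\bar x\}\big)\leq H\big(d(x,F_0)+\|E(x-\bar x)\|\big).$$
\end{lemma}

\begin{lemma}[{\cite[Lemma 2.3]{BT}}]\label{beck}
If $\gamma\geq L\|E\|^2$, then for all $x$ and $w$,
$$\varphi(x^+)\leq\varphi(w)+\frac\gamma2\big(\|x-w\|^2-\|x^+-w\|^2\big).$$
\end{lemma}

\end{document}
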